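# Cutting Through the Clusters: Faster Least Squares with Any Strongly Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data that form a few tight clusters should be cheap to learn from. For $n$ vectors in $\mathbb R^d$ with a given $(s,\delta)$ raw clustering, Allen-Zhu, Yuan and Sridharan solve least squares with any $\lambda$-strongly convex regularizer in time $\widetilde O(nd+d\sqrt{s/\lambda}+d\sqrt{\delta n/\lambda})$. This is polynomial in $1/\lambda$ even for perfect clusters.

We solve the same problem in time $\widetilde O\big(nd+d\min\{s^2,\sqrt{s/\lambda}\}+d\sqrt{\delta\min\{n,d\}/\lambda}\big)$, without being given the clustering. More generally, our algorithm ChainCut runs in time $\widetilde O\big(\mathrm{nnz}(A)+d\sum_j\min\{j,\sigma_j\}\big)$, where $A$ is the data matrix and $\sigma_j$ are the singular values of $A/\sqrt{\lambda n}$. Thus $k$ large singular values cost only an additive $\widetilde O(k^2d)$, although the regularizer is a black box. When $n=O(d)$, the same bounds hold for all smooth convex losses.

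## 1 Introduction

Many training tasks combine a squared loss with a regularizer that encodes sparsity, group structure or constraints. For $n$ examples of norm at most 1 in $\mathbb R^d$ and a $\lambda$-strongly convex regularizer, accelerated stochastic methods take time $\widetilde O(nd+d\sqrt{n/\lambda})$ [3, 4]. The second term dominates when the regularization is weak.

Two extreme cases suggest how clustering could help. If the data take only $s$ distinct values, the dual problem is essentially $s$-dimensional, and a cutting-plane method solves it with only logarithmic dependence on $1/\lambda$. If instead all data vectors have length at most $\sqrt\delta$, a stochastic method pays only for $\delta/\lambda$. A clustered dataset is the sum of one dataset of each kind. We show that the cost of training on it is the *sum* of the two costs.

### 1.1 Known Results and the Capped Nuclear Norm

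An $(s,\delta)$ *raw clustering* splits the data into $s$ groups, each with average squared pairwise distance at most $\delta$. Given one, the ClusterACDM method of Allen-Zhu, Yuan and Sridharan [5, Theorem 3.5] runs in time

$$\widetilde O\Big(nd+d\sqrt{s/\lambda}+d\sqrt{\delta n/\lambda}\Big).\tag{1.1}$$

Later work uses the spectrum of the data. Let $A=[a_1,\dots,a_n]$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X=A^T/\sqrt{\lambda n}$.

- For regression, Agarwal et al. [1] replace $\sqrt{n/\lambda}$ by $\sqrt{d/\lambda}$.
- For linear systems and regression, Dereziński and Sidford [12] remove the top $k$ singular values at an additive cost $k^\omega$, where $\omega$ is the matrix multiplication exponent. They pay only for a generalized mean of the others. This is the closest result to ours. It uses the Woodbury identity and needs a quadratic objective.
- For the elastic net, Mai and Johansson [20] build a rank-$k$ preconditioner in time $\widetilde O(ndk)$. The cost of their proximal subproblems remains polynomial in $\sigma_1/\sigma_k$.
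- For general bilinear saddle-point problems, accelerated variance reduction takes time $\widetilde O(nd+\sqrt{nd(n+d)}\,\|X\|_F)$ [23].

Our bounds use the *capped nuclear norm*

$$N\stackrel{\rm def}=\sum_j\min\{2j-1,\sigma_j\}=\min_{k\ge0}\Big\{k^2+\sum_{j>k}\sigma_j\Big\}.\tag{1.2}$$

The two expressions agree because $2j-1$ increases with $j$ and $\sigma_j$ does not. Note that $N$ is at most both the nuclear norm $\|X\|_*$ and $\mathrm{rank}(X)^2$.

### 1.2 Our New Results

ChainCut solves the problem of [5], with the same access to the regularizer, in time

$$\widetilde O\big(\mathrm{nnz}(A)+dN\big).\tag{1.3}$$

For every $(s,\delta)$ raw clustering that the data admit, this is at most

$$\widetilde O\Big(nd+d\min\{s^2,\sqrt{s/\lambda}\}+d\sqrt{\delta\min\{n,d\}/\lambda}\Big).\tag{1.4}$$

Up to logarithms, (1.4) is never worse than (1.1), and it needs no clustering as input. It is $\widetilde O(nd)$ whenever $s\le\sqrt n$ and $\delta\le\lambda n$. For example, with $n=d$, $s=\sqrt n$, $\delta=n^{-2}$ and $\lambda=n^{-3}$, the bound drops from $\widetilde O(n^{2.75})$ to $\widetilde O(n^2)$.

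The bound (1.3) also improves on what ClusterACDM's analysis would give if an exact SVD were supplied for free (Section 3.1). It helps on unclustered data too. If the $j$-th eigenvalue of $AA^T/n$ is $O(j^{-a})$ for a constant $a>2$, then $N=O(1+\lambda^{-2/(a+2)})$, which is below the accelerated rate $\lambda^{-1/2}$.

For arbitrary smooth convex losses, such as the logistic loss, we obtain time $\widetilde O(\mathrm{nnz}(A)+(n+d)N)$. Since $N\le\sqrt{\min\{n,d\}}\,\|X\|_F$, this is never worse than the bound of [23] above, up to logarithms. To our knowledge, neither this bound nor (1.3) was known for general regularizers.

**Techniques Behind ChainCut.** We split $X$ into a low-rank piece and logarithmically many corrections. Each correction is three times smaller in norm than the previous one and three times more expensive to apply. We then run a single cutting-plane method on all the pieces together. Its query points move so little that the expensive corrections rarely need to be recomputed.

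### 1.3 To Practitioners

**ChainCut vs. ClusterACDM.** Our gain is largest when clusters are tight and $\lambda$ is small. Lasso is an example. If $\|x^*\|\le1$, adding the regularizer $\frac\varepsilon2\|x\|^2$ gives time $\widetilde O(nd+s^2d+d\sqrt{\delta\min\{n,d\}/\varepsilon})$.

**Limitations.** We claim no improvement over [12] for ridge regression. For non-quadratic losses with $n\gg d$, the bound of [3] can be better than ours. Our analysis assumes exact arithmetic and hides more logarithms than (1.1). We give no experiments or lower bounds.

### 1.4 Other Related Work

For quadratics, the number of gradient calls is known to be additive in the number of large eigenvalues and the square root of the remaining condition number; see [19]. For general convex functions, Gladin et al. [13] nest an accelerated method inside a cutting-plane method, which multiplies the two counts. Interior-point methods [18] require separable structure and barriers.

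Cutting-plane methods with nearly quadratic work per iteration are known [15, 17], including a deterministic one [26]. We need two further properties: a bound in terms of the dimension of a subspace, and control of the movement of the queries. We therefore analyze a variant in full. It uses the active-set path of Goldfarb and Idnani [14], determinant counting as in [6, 8], and accuracy certificates as in [22].

Forming cuts from stale operator evaluations is an idea from projective splitting [11]. Regularizing toward several earlier points appears in [2, 16]. Our low-rank piece is a regularized two-sided sketch [7, 9]. Chains of sketches appear in [12], and alternating a fixed polynomial with sparsification appears in [24]. Our reduction of the number of examples is the iterative Hessian sketch [25].

**Roadmap.** Section 2 fixes notation. Section 3 states ChainCut and the main theorem, and Section 4 describes its subroutine LazyCut. The remaining proofs are in Appendices A–C.

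## 2 Preliminaries

We assume $\|a_i\|\le1$, so $\|X\|_F^2\le1/\lambda$. Put $\Lambda=1+1/\sqrt\lambda$. For a matrix, $\|\cdot\|$ is the spectral norm, and $\mathrm{nnz}$ is the number of nonzeros plus the numbers of rows and columns. Time counts real arithmetic operations.

### 2.1 Raw Clustering

**Definition 2.1** ([5])**.** *A partition $[n]=S_1\cup\dots\cup S_s$ is an $(s,\delta)$ raw clustering if $|S_c|^{-2}\sum_{i,j\in S_c}\|a_i-a_j\|^2\le\delta$ for each $c$.*

**Lemma 2.2.** *If such a clustering exists, then $N\le\min\{s^2,\sqrt{s/\lambda}\}+\sqrt{\delta\min\{n,d\}/\lambda}$.*

*Proof.* With $\bar a_c$ the mean of cluster $c$, the definition says $\sum_{i\in S_c}\|a_i-\bar a_c\|^2\le\delta|S_c|/2$. Replacing each vector by its cluster mean gives a matrix of rank at most $s$. Hence $\sum_{j>s}\sigma_j^2\le\delta/(2\lambda)$, and Cauchy–Schwarz bounds the terms $j>s$ of (1.2). The first $s$ terms sum to at most $s^2$, and also to at most $\sqrt s\,\|X\|_F$. □

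### 2.2 Convex Optimization

Let $r$ be proper, closed and $\lambda$-strongly convex, and let each $\phi_i$ be convex and 1-smooth. The primal and dual objectives, both to be minimized, are

$$P(x)=\frac1n\sum_i\phi_i(\langle a_i,x\rangle)+r(x),\qquad D(y)=\frac1n\sum_i\phi_i^*(y_i)+r^*\Big(-\frac1nAy\Big).$$

Least squares is the case $\phi_i(t)=\frac12(t-l_i)^2$. We assume that $\phi_i'$ takes $O(1)$ time and $\nabla r^*$ takes $O(d)$ time. The latter is what an $O(d)$-time iteration of ClusterACDM requires.

From now on we use the variables $\sqrt\lambda\,x$ and $y/\sqrt n$, again called $x$ and $y$. Put $\psi(x)=r(x/\sqrt\lambda)$ and $f(v)=\frac1n\sum_i\phi_i(\sqrt n\,v_i)$, so that $P(x)=f(Xx)+\psi(x)$. For $z=(x,y)$ define

$$\Psi(z)=\psi(x)+f^*(y),\qquad M=\mathsf{skew}(X)\stackrel{\rm def}=\begin{pmatrix}0&X^T\\-X&0\end{pmatrix}.$$

Then $\Psi$ is 1-strongly convex, $\nabla\Psi^*=(\nabla\psi^*,\nabla f)$ is 1-Lipschitz, and

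$$P(x)+D(y)=\Psi(z)+\Psi^*(-Mz)\ge0.$$

If this gap is at most $\varepsilon$, then $x$ and $y$ are both $\varepsilon$-approximate minimizers. The optimal pair $z^*=(x^*,\nabla f(Xx^*))$ is the unique solution of

$$-Mz^*\in\partial\Psi(z^*).\tag{2.1}$$

**Lemma 2.3.** *Let $z^{\rm init}=\nabla\Psi^*(0)$ and $R_0=\|Mz^{\rm init}\|$. Then $\|z^{\rm init}-z^*\|\le R_0$. For every $z$, the point $\hat z=(\hat x,\hat y)=\nabla\Psi^*(-Mz)$ satisfies*

$$P(\hat x)+D(\hat y)\le\tfrac12\|M(\hat z-z)\|^2\le\tfrac12\Lambda^4\|z-z^*\|^2.$$

*Proof.* Strong convexity and skew-symmetry give $\|z^{\rm init}-z^*\|^2\le\langle Mz^*,z^{\rm init}-z^*\rangle=\langle Mz^{\rm init},z^{\rm init}-z^*\rangle$, which proves the first claim.

Put $b=-Mz$ and $\hat b=-M\hat z$. We have $\Psi(\hat z)=\langle b,\hat z\rangle-\Psi^*(b)$ and $\langle\hat b,\hat z\rangle=0$. So the gap equals $\Psi^*(\hat b)-\Psi^*(b)-\langle\hat z,\hat b-b\rangle\le\frac12\|\hat b-b\|^2$. Finally, use $\|\hat z-z^*\|\le\|M\|\|z-z^*\|$ and $1+\|M\|\le\Lambda$. □

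In our bounds, $\widetilde O$ hides one factor $\log(2+R_0^2/\varepsilon)$ and factors polylogarithmic in $n,d,\Lambda$ and $1/\zeta$, where $\zeta$ is the failure probability.

### 2.3 Sketching

We use the stable-rank matrix product theorem of Cohen, Nelson and Woodruff [10], applied to the sparse embeddings of [21].

**Theorem 2.4** ([10, 21])**.** *Let $m\ge1$ and $\eta,\zeta\in(0,\frac12]$. One can sample a random $\Pi\in\mathbb R^{p\times u}$, in time nearly linear in its number of nonzeros, with $p=m\cdot\mathrm{poly}(1/\eta,\log(m/\zeta))$ and with $\mathrm{poly}(1/\eta,\log(m/\zeta))$ nonzeros per column, such that the following holds. For any fixed $F,G$ with $u$ rows, $\|F\|,\|G\|\le1$ and $\|F\|_F^2,\|G\|_F^2\le m$,*

$$\Pr\big[\|F^T(\Pi^T\Pi-I)G\|>\eta\big]\le\zeta.$$

We call $\Pi$ a sketch of *capacity* $m$ and *accuracy* $\eta$.

## 3 ChainCut Algorithm

### 3.1 Previous Solutions

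ClusterACDM rotates the dual space by an orthogonal Haar matrix $Q$ and runs accelerated coordinate descent [4]. If $b_i$ are the rows of $QX$, the iteration bound is $\widetilde O(\sum_i\sqrt{1+\|b_i\|^2})$.

For every orthogonal $Q$, the triangle inequality gives $\sum_i\|b_i\|\ge\|QX\|_*=\|X\|_*$. For $s$ equal clusters with orthogonal means of constant length, $\|X\|_*=\Omega(\sqrt{s/\lambda})$. So no rotation removes the middle term of (1.1) from this analysis.

### 3.2 Our New Algorithm

We approximate $X$ at a sequence of scales.

**Definition 3.1** (cubic chain)**.** *For an integer $k\ge1$, let $J=\lceil\log_3(3k)\rceil$ and $\mu_\ell=3k\big(\frac{1+1/J}3\big)^\ell$. Take independent sketches $\Omega,\Omega_\ell$ on $\mathbb R^d$ and $\Pi,\Pi_\ell$ on $\mathbb R^n$, with the parameters in Appendix A. Put $Y=X\Omega^T$ and*

$$X_0=YW,\qquad W=(Y^T\Pi^T\Pi Y+k^2I)^{-1}Y^T\Pi^T\Pi X.$$

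*With $E_\ell=X-X_\ell$, define $X_J=X$ and*

$$X_{\ell+1}=X_\ell+\frac4{3\mu_\ell^2}\,E_\ell\,\Omega_\ell^T\Omega_\ell\,E_\ell^T\,\Pi_\ell^T\Pi_\ell\,E_\ell\qquad(0\le\ell\le J-2).\tag{3.1}$$

**Lemma 3.2** (chain)**.** *Let $X$ be any $n\times d$ matrix with capped nuclear norm at most $k^2$, where $k=O(n+d)$. An implicit representation of its chain can be built in time $\widetilde O(\mathrm{nnz}(X)+k^2(n+d))$, such that:*

*(a) $\mathrm{rank}(X_0)=\widetilde O(k)$;*

*(b) for $\ell<J$, multiplying a vector by $X_\ell$ or $X_\ell^T$ takes time $\widetilde O(3^\ell k(n+d))$;*

*(c) with probability at least $1-\zeta$, $\|X-X_\ell\|\le9k\,3^{-\ell}$ for all $\ell$.*

The next lemma charges the first piece of a decomposition by its rank and every other piece by its own norm.

**Lemma 3.3** (LazyCut)**.** *Let $\Psi$ be proper, closed and 1-strongly convex on $\mathbb R^u$, with $\nabla\Psi^*$ computable in $O(u)$ time. Let $M=M_0+\dots+M_J$, where $M_\ell$ is skew-symmetric and can be applied in time $\mathcal T_\ell$. Suppose we know an integer $q\ge1$ and numbers $\Gamma,L_1,\dots,L_J\ge1$ with*

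$$\mathrm{rank}(M_0)\le q,\qquad\|M_0\|\le\Gamma,\qquad\|M_\ell\|\le L_\ell/2\quad(\ell\ge1).$$

*Put $L_0=1$, $L=\sum_{\ell=0}^JL_\ell$ and $K=q+L$. Given $z$ and $R\ge\|z-z^*\|$, where $z^*$ solves (2.1), LazyCut deterministically returns a point within $R/2$ of $z^*$ in time*

$$\Big(K^2u+K^3+K\mathcal T_0+\sum_{\ell\ge1}L_\ell\mathcal T_\ell\Big)\cdot\mathrm{poly}\big(J,\log(\Gamma+K)\big).$$

**Algorithm 1** ChainCut

For $k=1,2,4,\dots$, run the following trial. Abandon it if it exceeds the time budget given in Appendix C.

1. Build the chain. Set $M_0=\mathsf{skew}(X_0)$. For $\ell\ge1$, set $M_\ell=\mathsf{skew}(X_\ell-X_{\ell-1})$ and $L_\ell=72k\,3^{-\ell}$.
2. Set $z\leftarrow z^{\rm init}$ and $R\leftarrow R_0$.
3. While $R>\sqrt\varepsilon/\Lambda^2$, set $z\leftarrow\mathrm{LazyCut}(z,R)$ and $R\leftarrow R/2$.
4. Compute $\hat z=\nabla\Psi^*(-Mz)$. If $\frac12\|M(\hat z-z)\|^2\le\varepsilon$, return $\hat z$.

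For least squares we first reduce the number of examples to $\widetilde O(d)$, as described in Appendix C.

**Theorem 3.4** (main)**.** *With probability at least $1-\zeta$, ChainCut outputs $(\hat x,\hat y)$ with $P(\hat x)+D(\hat y)\le\varepsilon$ in time*

*(a) $\widetilde O(\mathrm{nnz}(A)+dN)$ for least squares;*

*(b) $\widetilde O(\mathrm{nnz}(A)+(n+d)N)$ for arbitrary 1-smooth convex losses.*

*It needs neither a clustering nor an estimate of $N$.*

By Lemma 2.2, part (a) implies (1.4).

**High-Level Intuition.** Without sketches, (3.1) maps each singular value $t$ of $E_\ell/\mu_\ell$ to $|t-\frac43t^3|$. This is a scaled Chebyshev polynomial, at most $\frac13$ on $[0,1]$. So three products with one level buy a threefold reduction in error. As a result, $L_\ell\mathcal T_\ell=\widetilde O(k^2(n+d))$ for $1\le\ell<J$, and the full matrix is applied only $\widetilde O(1)$ times.

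## 4 LazyCut Algorithm

LazyCut is driven by the following cutting-plane procedure.

**Lemma 4.1** (slowly moving queries)**.** *Let $\rho>0$ and $\gamma\in(0,1]$. Let $q\ge1$ and $T\ge60q\ln(5/\gamma^2)$ be integers, and put $\beta=\rho\sqrt{6/T}$. There is a deterministic procedure that makes at most $T$ queries $c_1=0,c_2,\dots\in\mathbb R^{u'}$, receives an arbitrary vector $h_j$ after query $c_j$, and outputs convex weights $\xi_j$. It has these properties.*

*(a) For every subspace $U$ of dimension at most $q$ and every $\theta$ with $\|\theta\|\le\rho$,*

$$\sum_j\xi_j\langle h_j,\theta-c_j\rangle\le2\beta\sum_j\xi_j\nu(h_j),\qquad\nu(h)\stackrel{\rm def}=\max\{\gamma\|h\|,\mathrm{dist}(h,U)\}.$$

*(b) Every subsequence $j_0<j_1<\cdots$ satisfies $\sum_i\|c_{j_i}-c_{j_{i-1}}\|^2\le10\rho^2$.*

*(c) It runs in time $O(T^2u'+T^3)$.*

In Lemma 3.3 we may assume $z=0$ and $R=1$. Indeed, replace $\Psi$ by $w\mapsto R^{-2}(\Psi(z+Rw)+R\langle Mz,w\rangle)$. The new solution is $(z^*-z)/R$, and the new conjugate gradient map is $b\mapsto(\nabla\Psi^*(Rb-Mz)-z)/R$.

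Put $B_\ell=I+M_\ell/L_\ell$. We search in $(\mathbb R^u)^{J+1}$ for

$$\theta^*=(z^*,B_1z^*,\dots,B_Jz^*).$$

The parameters are

$$\rho^2=2(J+1),\quad\gamma=\frac1{1+\Gamma},\quad\eta_\ell^2=\frac1{16(J+1)L_\ell},\quad T=\big\lceil60q\ln(5/\gamma^2)+192\rho^2L\big\rceil.$$

Each level keeps a snapshot $z_\ell$, initially $0$, and the stored product $M_\ell z_\ell$.

**Algorithm 2** LazyCut

Run the procedure of Lemma 4.1, and answer each query $c=(c^0,\dots,c^J)$ as follows.

1. Set $z_0\leftarrow c^0$.
2. For each $\ell\ge1$ with $\|c^\ell-B_\ell z_\ell\|>\eta_\ell$, *refresh* level $\ell$: repeat $z_\ell\leftarrow z_\ell+c^\ell-B_\ell z_\ell$ until $\|c^\ell-B_\ell z_\ell\|\le\eta_\ell/2$.
3. Let $v=\sum_{\ell=0}^J(L_\ell z_\ell-M_\ell z_\ell)$. Run gradient descent from $0$ on $F(b)=\frac12\|b-v\|^2+L\Psi^*(b)$ until $\|\nabla F(b)\|\le\frac14$.
4. Set $w=\nabla\Psi^*(b)$ and $e_\ell=w-z_\ell$. Answer $h=(B_0^Te_0,L_1e_1,\dots,L_Je_J)$.

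Return $\sum_j\xi_jw_j$, where $w_j$ is the point $w$ computed for query $j$.

For $\ell\ge1$, the answer $h$ needs no product with $M_\ell$, because the unknown in block $\ell$ is $B_\ell z^*$. Such products occur only in refreshes, and Lemma 4.1(b) limits their number.

# Appendix

## A Analysis of the Cubic Chain

We prove Lemma 3.2. There are $O(Jd)$ applications of Theorem 2.4, each conditioned on the previously drawn sketches. We give each one failure probability $\zeta/O(Jd)$ and assume all succeed.

The minimizer $k_0$ in (1.2) has $k_0^2\le N\le k^2$. Therefore

$$\sum_{j>k}\sigma_j\le k^2,\qquad\sum_j\frac{\sigma_j^2}{\sigma_j^2+k^2}\le k+\sum_{j>k}\frac{\sigma_j}{2k}\le2k.\tag{A.1}$$

### A.1 The Low-Rank Piece

Give $\Omega$ capacity $2k$ and accuracy $\frac12$, and let $p_0=\widetilde O(k)$ be its number of rows. Then $\mathrm{rank}(X_0)\le p_0$, which proves (a).

Apply Theorem 2.4 with $F=G=X^T(XX^T+k^2I)^{-1/2}$, as (A.1) permits. It gives $YY^T+k^2I\succeq\frac12(XX^T+k^2I)$. Hence, for every $x$,

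$$\min_v\big\{\|Xx-Yv\|^2+k^2\|v\|^2\big\}=k^2x^TX^T(YY^T+k^2I)^{-1}Xx\le2k^2\|x\|^2.\tag{A.2}$$

Let $Z=[X,Y]$. Since $\sigma_{j+p_0}(Z)\le\sigma_j$, the contraction $Z(Z^TZ+k^2I)^{-1/2}$ has squared Frobenius norm at most $p_0+2k$. Give $\Pi$ this capacity and accuracy $\frac12$, and apply Theorem 2.4 to that contraction. Define

$$Q_x(v)=\|Xx-Yv\|^2+k^2\|v\|^2+k^2\|x\|^2,$$

and define $\widetilde Q_x$ in the same way with first term $\|\Pi(Xx-Yv)\|^2$. We obtain $\frac12Q_x\le\widetilde Q_x\le\frac32Q_x$ for all $x$ simultaneously. The vector $Wx$ minimizes $\widetilde Q_x$, so (A.2) gives

$$\|E_0x\|^2\le Q_x(Wx)\le2\min\widetilde Q_x\le3\min Q_x\le9k^2\|x\|^2.$$

Thus $\|E_0\|\le3k=\mu_0$. Also $\sigma_{j+p_0}(E_0)\le\sigma_j$, so by (A.1),

$$\|E_0\|_*\le N_0\stackrel{\rm def}=3k(k+p_0)+k^2=\widetilde O(k^2).$$

### A.2 The Corrections

Put $\eta=1/(12J)$ and $m_\ell=\lceil2N_0/\mu_\ell\rceil$. Give $\Pi_\ell$ capacity $m_\ell$, and let $p$ be its number of rows. Give $\Omega_\ell$ capacity $m_\ell+p$. Both have accuracy $\eta$, and so both have $\widetilde O(3^\ell k)$ rows. We prove by induction that

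$$\|E_\ell\|\le\mu_\ell,\qquad\|E_\ell\|_*\le(1+4\eta)^\ell N_0\le2N_0.\tag{A.3}$$

Write $E=E_\ell/\mu_\ell$ and $C=E^T\Pi_\ell^T\Pi_\ell E$. By (3.1),

$$\frac{E_{\ell+1}}{\mu_\ell}=\Big(E-\frac43EE^TE\Big)-\frac43E(C-E^TE)-\frac43E(\Omega_\ell^T\Omega_\ell-I)C.$$

We bound the three matrices in turn.

- On $[0,1]$ we have $|t-\frac43t^3|\le\min\{\frac13,t\}$. So $E-\frac43EE^TE$ has spectral norm at most $\frac13$ and nuclear norm at most $\|E\|_*$.
- Since $\|E\|\le1$ and $\|E\|_F^2\le\|E\|_*\le m_\ell$, Theorem 2.4 gives $\|C-E^TE\|\le\eta$. So $E(C-E^TE)$ has spectral norm at most $\eta$ and nuclear norm at most $\eta\|E\|_*$.
- The matrix $C/2$ is a contraction of rank at most $p$. Apply Theorem 2.4 with $G=C/2$, once with $F=E^T$ and once with $F$ equal to each right singular vector of $E$. The first application gives $\|E(\Omega_\ell^T\Omega_\ell-I)C\|\le2\eta$. After expanding $E$ in its SVD, the others bound the nuclear norm of this matrix by $2\eta\|E\|_*$.

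Adding up gives $\|E_{\ell+1}\|\le(\frac13+4\eta)\mu_\ell=\mu_{\ell+1}$ and $\|E_{\ell+1}\|_*\le(1+4\eta)\|E_\ell\|_*$. This proves (A.3). Part (c) follows because $\mu_\ell\le3ek\,3^{-\ell}$ and $E_J=0$.

### A.3 Running Time

We store $Y$, $W$, the sketches, and all matrices $\Pi_\ell X$ and $X\Omega_\ell^T$. Since the sketches are sparse and $3^J<9k$, this takes time $\widetilde O(\mathrm{nnz}(X)+k^2(n+d)+k^3)$. A product with $X_0$ or its transpose takes time $\widetilde O(k(n+d))$.

To apply $X_{\ell+1}$ to $x$, compute

$$\begin{aligned}v_0&=X_\ell x,&v_1&=(\Pi_\ell X)x-\Pi_\ell v_0,\\v_2&=\Omega_\ell\big((\Pi_\ell X)^Tv_1-X_\ell^T\Pi_\ell^Tv_1\big),\quad&v_3&=(X\Omega_\ell^T)v_2-X_\ell\Omega_\ell^Tv_2,\end{aligned}$$

and return $v_0+\frac4{3\mu_\ell^2}v_3$. Because $v_0$ is reused, there are exactly three products with $X_\ell$ or $X_\ell^T$. For the transpose, exchange $X$ with $X^T$ and $\Pi_\ell$ with $\Omega_\ell$.

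The costs therefore satisfy $t_{\ell+1}\le3t_\ell+\widetilde O(3^\ell k(n+d))$. Dividing by $3^{\ell+1}$ and summing over at most $J$ levels proves (b). □

## B Convergence Analysis for LazyCut

### B.1 Proof of Lemma 4.1

**The procedure.** There are $T$ rounds. Round $i$ records its starting point $\bar c_i$ and creates a vector $g_i$. Between rounds we keep a point $c$ and a set $\mathcal I$ of active rounds, initially $0$ and $\emptyset$, such that

$$c=\sum_{i\in\mathcal I}\alpha_ig_i,\qquad\alpha_i\stackrel{\rm def}=\beta-\langle g_i,c-\bar c_i\rangle>0\quad(i\in\mathcal I).\tag{B.1}$$

Thus $c$ minimizes the 1-strongly convex function

$$\Phi_{\mathcal I}(\theta)=\tfrac12\|\theta\|^2+\tfrac12\sum_{i\in\mathcal I}\big(\beta-\langle g_i,\theta-\bar c_i\rangle\big)_+^2.$$

Its minimum is $V=\frac12\|c\|^2+\frac12\sum_{\mathcal I}\alpha_i^2$. Write $H=I+\sum_{\mathcal I}g_ig_i^T$.

Round $t$ proceeds as follows.

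1. Set $\bar c_t=c$. If an earlier query $j$ has $\langle h_j,c-c_j\rangle<0$, set $j(t)=j$. Otherwise make a new query at $c$, and let $j(t)$ be its index. If its answer is $0$, put all weight on it and stop; (a) then holds trivially.
2. Let $g_t=\omega_th_{j(t)}$, with $\omega_t>0$ chosen so that $g_t^TH^{-1}g_t=\frac12$.
3. Increase a scalar $a$ from $0$, moving $c$ with velocity $dc/da=H^{-1}g_t$. Whenever an active $\alpha_i$ reaches $0$, delete $i$ from $\mathcal I$ permanently and update $H$. Stop when the residual $\varrho=\beta-\langle g_t,c-\bar c_t\rangle-a$ reaches $0$.
4. Insert $t$ into $\mathcal I$.

Step 3 preserves $c=ag_t+\sum_{\mathcal I}\alpha_ig_i$. Also $d\varrho/da=-(1+\tau)$, where $\tau=g_t^TH^{-1}g_t$. So the step ends, with $\alpha_t=a>0$, and (B.1) is restored. In both cases of step 1,

$$\langle h_{j(t)},\bar c_t\rangle\le\langle h_{j(t)},c_{j(t)}\rangle.\tag{B.2}$$

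**Growth of $V$.** During step 3, $\tau$ starts at $\frac12$ and can only increase. Let $\tau_t$ be its value at the end of that step. Consider

$$\mathcal V(a)=\tfrac12\|c\|^2+\tfrac12\sum_{\mathcal I}\alpha_i^2+\tfrac12a^2+a\varrho.$$

This function is continuous, starts at the old $V$, and ends at the new $V$. Differentiating and using $c=ag_t+\sum_{\mathcal I}\alpha_ig_i$ gives $\mathcal V'=\varrho$. So round $t$ increases $V$ by

$$\int_0^\beta\frac{\varrho\,d\varrho}{1+\tau}\in\Big[\frac{\beta^2}{6\tau_t},\frac{\beta^2}3\Big],\tag{B.3}$$

where we used $\frac32\le1+\tau\le3\tau_t$.

Let $H$ and $H'$ be the matrices before and after step 3. The matrix $H^{1/2}H'^{-1}H^{1/2}$ is at least $I$, and has Rayleigh quotient $2\tau_t$ at $H^{-1/2}g_t$. Hence $\det H'\le\det H/(2\tau_t)$. Step 4 multiplies the determinant by $1+\tau_t$, so the whole round multiplies it by at most $\frac12+\frac1{2\tau_t}$.

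The determinant starts at 1 and is never below 1. By the AM–GM inequality, $\sum_t1/\tau_t\ge T$. With (B.3), the final value satisfies

$$V\ge\beta^2T/6.\tag{B.4}$$

**Counting weak cuts.** Fix $U$. Call an index $i$ in the final active set *weak* if $\nu(g_i)<\frac12$. Let $m$ be the number of weak indices, and put $G=I+\sum_{i\text{ weak}}g_ig_i^T$.

Add these terms in increasing order of $i$. All weak indices before $i$ were active at the start of round $i$, so their partial sum is dominated by the matrix $H$ used to normalize $g_i$. Each term therefore multiplies the determinant by at least $\frac32$.

On the other hand, $\det G$ is at most the product of the determinants of its diagonal blocks on $U$ and $U^\perp$ (Fischer's inequality). The corresponding blocks of $G-I$ have traces at most $m/(4\gamma^2)$ and $m/4$. Thus

$$(3/2)^m\le\Big(1+\frac m{4q\gamma^2}\Big)^qe^{m/4}.$$

With $x=m/q$, this gives

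$$0.15x\le\ln\Big(1+\frac x{4\gamma^2}\Big)\le\ln\Big(1+\frac x{20}\Big)+\ln\frac5{\gamma^2}\le\frac x{20}+\ln\frac5{\gamma^2}.$$

Hence $m\le10q\ln(5/\gamma^2)\le T/6$.

**Proof of (a).** At the end, (B.1) gives

$$\begin{aligned}\sum_{\mathcal I}\alpha_i\langle g_i,\theta-\bar c_i\rangle&=\langle c,\theta-c\rangle+\sum_{\mathcal I}\alpha_i(\beta-\alpha_i)\\&\le\tfrac12\rho^2-V+\sum_{\mathcal I}\big(\beta\alpha_i-\tfrac12\alpha_i^2\big).\end{aligned}$$

A weak term of the last sum is at most $\beta^2/2$. Any other term is at most $2\beta\alpha_i\nu(g_i)$. By (B.4), $\frac12\rho^2+\frac12m\beta^2\le\beta^2T/6\le V$. So the right side is at most $2\beta\sum_{\mathcal I}\alpha_i\nu(g_i)$.

Take $\xi_j$ proportional to $\sum_{i\in\mathcal I:\,j(i)=j}\alpha_i\omega_i$. These weights depend on neither $U$ nor $\theta$. Now (a) follows from (B.2) and the homogeneity of $\nu$.

**Proof of (b).** Let queries $j<j'$ be made with active sets $\mathcal I,\mathcal I'$ and values $V,V'$. A new query is made only when $\langle h_b,c-c_b\rangle\ge0$ for all earlier queries $b$. With (B.2), this gives $\langle g_i,c_{j'}-\bar c_i\rangle\ge0$ for all $i\in\mathcal I$. So each such index contributes at most $\beta^2/2$ to $\Phi_{\mathcal I}(c_{j'})$. By strong convexity,

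$$\tfrac12\|c_{j'}-c_j\|^2\le\Phi_{\mathcal I}(c_{j'})-V\le V'-V+\tfrac12\beta^2|\mathcal I\setminus\mathcal I'|.$$

Sum along the subsequence. Each index is deleted at most once, and $0\le V\le\beta^2T/3$ by (B.3). The sum of squared distances is thus at most $\frac53\beta^2T=10\rho^2$.

**Proof of (c).** There are at most $T$ insertions and $T$ deletions, so the path has at most $2T$ linear pieces. Let $G_{\mathcal I}$ have the active $g_i$ as columns. Maintain $(I+G_{\mathcal I}^TG_{\mathcal I})^{-1}$ by the block inversion formula, and apply $H^{-1}$ as $I-G_{\mathcal I}(I+G_{\mathcal I}^TG_{\mathcal I})^{-1}G_{\mathcal I}^T$. Each update, each search for the end of a piece, and each scan in step 1 costs $O(Tu'+T^2)$. □

### B.2 Proof of Lemma 3.3

**Correctness.** We have $\|z^*\|\le1$. Skew-symmetry gives $\|B_\ell v\|^2=\|v\|^2+\|M_\ell v\|^2/L_\ell^2$, so $\|\theta^*\|^2\le1+\frac54J\le\rho^2$.

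Fix a query, and put $\mathcal E=\sum_{\ell=0}^JL_\ell\|e_\ell\|^2$. We have $b\in\partial\Psi(w)$ and $\nabla F(b)=b+\sum_\ell(M_\ell z_\ell+L_\ell e_\ell)$. Strong convexity and (2.1) give

$$\begin{aligned}\|w-z^*\|^2&\le\langle b+Mz^*,w-z^*\rangle\\&=\langle\nabla F(b),w-z^*\rangle+\sum_\ell\big\langle M_\ell(z^*-z_\ell)-L_\ell e_\ell,\ e_\ell-(z^*-z_\ell)\big\rangle.\end{aligned}$$

By skew-symmetry, the $\ell$-th summand equals $L_\ell\langle e_\ell,B_\ell(z^*-z_\ell)\rangle-L_\ell\|e_\ell\|^2$. Therefore

$$\|w-z^*\|^2+\mathcal E\le\langle\nabla F(b),w-z^*\rangle+\langle h,\theta^*-c\rangle+\sum_{\ell\ge1}L_\ell\langle e_\ell,c^\ell-B_\ell z_\ell\rangle.$$

The first term on the right is at most $\frac1{32}+\frac12\|w-z^*\|^2$. The last sum is at most $\frac12\mathcal E+\frac12\sum_{\ell\ge1}L_\ell\eta_\ell^2\le\frac12\mathcal E+\frac1{32}$. Thus

$$\|w-z^*\|^2+\mathcal E\le2\langle h,\theta^*-c\rangle+\tfrac18.\tag{B.5}$$

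Let $U$ be the range of $M_0$, placed in block 0. The vector $B_0^Te_0=e_0-M_0e_0$ is within $\|e_0\|$ of that range, and $\gamma\|B_0^Te_0\|\le\|e_0\|$. So $\nu(h)^2\le\sum_\ell L_\ell^2\|e_\ell\|^2\le L\mathcal E$. By the choice of $T$,

$$4\beta\nu(h)\le\mathcal E+4\beta^2L\le\mathcal E+\tfrac18.$$

Average (B.5) with the weights $\xi_j$ and apply Lemma 4.1(a). The terms $\mathcal E$ cancel, leaving $\sum_j\xi_j\|w_j-z^*\|^2\le\frac14$. By convexity, the output is within $\frac12$ of $z^*$.

**Running time.** We suppress factors polynomial in $J$ and $\log(\Gamma+K)$. Then $T$ is of order $K$. Lemma 4.1(c) contributes $K^2u+K^3$, and the products with $M_0$ contribute $K\mathcal T_0$.

Fix $\ell\ge1$. The residual $c^\ell-B_\ell z_\ell$ has norm at most $\eta_\ell/2$ at the first query and after each refresh. So $c^\ell$ must move by more than $\eta_\ell/2$ before the next refresh. By Lemma 4.1(b), the number of refreshes is at most

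$$40\rho^2/\eta_\ell^2=O\big((J+1)^2L_\ell\big).$$

By the same lemma, a refresh starts with residual norm at most $\sqrt{10}\rho+1$. Each repetition multiplies the residual by $-M_\ell/L_\ell$, which has norm at most $\frac12$. So a refresh takes logarithmically many products, and level $\ell$ contributes $L_\ell(\mathcal T_\ell+u)$.

Finally, $F$ is 1-strongly convex and $(1+L)$-smooth. All snapshots have norm at most $\sqrt{10}\rho+1$, because $\|c\|\le\sqrt{10}\rho$ and $\|z_\ell\|\le\|B_\ell z_\ell\|$. Also $\|\nabla\Psi^*(0)\|\le1+\|M\|$ by (2.1). Hence $\|\nabla F(0)\|$ is polynomial in $J,\Gamma,L$. Gradient descent with step $1/(1+L)$ needs order $L$ steps per query, which contributes $KLu$ in total. □

## C Proof of Theorem 3.4

By Lemma 2.3, every returned point has gap at most $\varepsilon$. It remains to show that some trial returns within the stated time.

**General losses.** Consider a trial with $N\le k^2$ and $k=O(n+d)$, and assume Lemma 3.2(c) holds. This is a bound on operator norms, so it covers all adaptively chosen vectors. For $\ell\ge1$,

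$$\|M_\ell\|\le9k\,3^{-\ell}+27k\,3^{-\ell}=L_\ell/2.$$

Since $3k\le3^J<9k$, we have $L_\ell\ge8$, $L_J\le24$ and $L=O(k)$. Take $q=2p_0=\widetilde O(k)$ and $\Gamma=2\Lambda+9k$.

By Lemma 3.2(b), $K\mathcal T_0$ and each $L_\ell\mathcal T_\ell$ with $\ell<J$ are $\widetilde O(k^2(n+d))$. Level $J$ additionally multiplies by $X$. By Lemma 3.3, each call to LazyCut therefore halves the distance bound in time

$$\widetilde O\big(\mathrm{nnz}(X)+k^2(n+d)\big).\tag{C.1}$$

After $O(\log(2+\Lambda^2R_0/\sqrt\varepsilon))$ calls, Lemma 2.3 shows that the final test passes.

Give every trial the time budget that this argument yields for its value of $k$. The first power of two with $k^2\ge N$ has $k^2=O(1+N)$. It also has $k=O(\min\{n,d\})$, because $N\le\min\{n,d\}^2$. This trial succeeds with probability at least $1-\zeta$. Summing the budgets up to it proves (b).

**Least squares.** We use the iterative Hessian sketch [25]. Draw $\Pi$ with capacity $d$ and accuracy $\frac14$, and store $\widetilde X=\Pi X$ sparsely. It has $\widetilde O(d)$ rows and $\widetilde O(\mathrm{nnz}(A))$ nonzeros. Put $G=X^TX$ and $\widetilde G=\widetilde X^T\widetilde X$. Theorem 2.4, applied to an orthonormal basis of the range of $X$, gives

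$$\tfrac34G\preceq\widetilde G\preceq\tfrac54G$$

with probability at least $1-\zeta/2$. In particular, $\widetilde X$ has capped nuclear norm at most $2N$. With $H=I+\widetilde G$ and $\|x\|_H^2=x^THx$, we also have $\pm(\widetilde G-G)\preceq\frac13H$ and $\|x\|\le\|x\|_H\le2\Lambda\|x\|$.

Given $x$ with $\|x-x^*\|_H\le R$, consider

$$x^+=\arg\min_{x'}\Big\{\tfrac12\|\widetilde Xx'-\widetilde Xx\|^2+\psi(x')+\langle X^T\nabla f(Xx),x'\rangle\Big\}.\tag{C.2}$$

For least squares, $X^T\nabla f(Xx)-X^T\nabla f(Xx^*)=G(x-x^*)$. Subtracting the optimality conditions of $x^+$ and $x^*$, and using strong convexity of $\psi$, gives

$$\|x^+-x^*\|_H^2\le\langle(\widetilde G-G)(x-x^*),x^+-x^*\rangle\le\tfrac R3\|x^+-x^*\|_H.$$

So $\|x^+-x^*\|_H\le R/3$.

Problem (C.2) has the form of Section 2.2, with matrix $\widetilde X$. Its linear term only shifts the argument of $\nabla\psi^*$. Its optimal pair $(x^+,\widetilde X(x^+-x))$ is at distance $\|x^+-x\|_H\le4R/3$ from $(x,0)$.

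Suppose $k^2\ge2N$, and build one chain for $\widetilde X$ with failure probability $\zeta/2$. Starting from $(x,0)$, $O(\log(2\Lambda))$ calls to LazyCut give a point within Euclidean distance $R/(12\Lambda)$ of $x^+$. That point is within $R/6+R/3=R/2$ of $x^*$ in the $H$-norm. By (C.1) applied to $\widetilde X$, this outer step costs $\widetilde O(\mathrm{nnz}(A)+k^2d)$, including the gradient in (C.2). The same chain serves every outer step.

A trial starts at the primal part of $z^{\rm init}$ with $R=2\Lambda R_0$, and repeats the outer step until $R\le\sqrt\varepsilon/\Lambda^3$. Then $z=(x,\nabla f(Xx))$ satisfies

$$\|z-z^*\|\le\Lambda\|x-x^*\|\le\sqrt\varepsilon/\Lambda^2,$$

so the final test passes for the original problem. Doubling $k$ under time budgets, as before, proves (a). □
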